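# Training deep ReLU networks on discontinuous functions

Claude

*Autonomous unpublished manuscript*

## Global convergence and the exact effect of depth

**Abstract**

This paper determines how fast gradient flow trains a deep ReLU network on a function with a jump. The target is a front between two constant states in an infinite channel. The network has a logistic output, any depth $L\ge2$ and arbitrary finite widths, and all its weights and biases are trained. For the Heaviside function, every trajectory with finite initial loss has loss asymptotic to a constant times $t^{-L/(L+2)}$. Each added layer thus improves the exponent, whereas width can only change the constant. With a trainable shift of the input, the same law holds for unknown planar and curved fronts in any dimension. It follows from an explicit error estimate, valid at all times, that needs neither overparameterization nor a small initial loss. As a consequence, training attains the optimal approximation rate for horizon functions. For ordinary least squares on a bounded domain and piecewise affine targets with jumps, the same exponent is optimal and is attained on an open set of initializations.

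**Keywords** Deep ReLU networks, Discontinuous functions, Small weights, Gradient flow, Global convergence

**MSC Codes** 68T07, 41A25, 90C26

## 1 Introduction

In this paper, we study the training of deep neural networks (NNs) on discontinuous functions, such as the shocks and interfaces that arise in partial differential equations.

The approximation of these functions is well understood. Petersen and Voigtlaender (2018) obtained optimal rates for piecewise smooth functions by reducing them to horizon functions, which jump across a graph. Shin et al. (2024, Section 6) refined this construction so that all weights stay below a prescribed bound. Their motivation was training. A two-layer network needs very large weights to resolve a step, initial weights are small, and in their experiments the loss falls faster for deeper and wider networks. Their theorem shows that accurate networks with small weights exist. It leaves open whether training finds them, and how the time required depends on depth and width.

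Less is known about these questions. A fixed architecture can approach a discontinuous target only if its weights diverge (Petersen et al., 2021). For two-layer networks and a step target, Gallon et al. (2022) proved that gradient flow diverges once the loss is below a width-dependent threshold. Kranz et al. (2025) and Do et al. (2026) give qualitative descriptions of divergent flows for smooth activations. The standard global convergence theorems require very large or infinite width (Chizat and Bach, 2018; Du et al., 2019).

Exact rates are known in other regimes. In the kernel limit, Velikanov and Yarotsky (2021) found the rate $t^{-1/(d+1)}$ for indicator functions in dimension $d$. Lyu and Li (2020) treated homogeneous networks that already separate a finite sample. For deep *linear* networks, Watanabe et al. (2026) proved the rate $t^{-pL/(1+p(L-1))}$ on tasks with spectral exponent $p<1$, following the acceleration observed by Arora et al. (2018). Their exponent equals ours when $p=1/3$.

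We answer both questions for nonlinear networks of any finite size, from every initialization at which the loss is finite. The time needed to reach loss $\epsilon$ is asymptotic to a constant times $\epsilon^{-1-2/L}$. The weights found have size $\epsilon^{-1/L}$, which is the smallest possible order.

The proof starts from the invariance of a jump under dilation about its own front. As in the identity of Pohozaev (1965), this gives an exact relation: the squared first-layer weights grow at a rate proportional to the loss. The balance law of Du et al. (2018) passes this growth to every layer; see Kunin et al. (2021) for the general use of symmetries in training. Our main tool is a Lyapunov function that converts this forced growth into the sharp decay of the loss. It needs no information about activation patterns.

All results concern the continuous loss and continuous time. We do not estimate quadrature errors or the number of steps of a discrete optimizer.

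In Section 2, we define the networks. In Section 3, we formulate the training problem. In Section 4, we relate the size of the weights to accuracy and to time. In Section 5, we state the main results. In Section 6, we consider bounded domains and targets with several jumps. The longer proofs are collected in the appendices.

## 2 Neural networks

Let $\phi(y)=\max\{y,0\}$ and $L\ge2$. An $L$-layer ReLU network from $\mathbb R^d$ to $\mathbb R$ is given by

$$u_{\rm NN}(x;\theta)=W^Lu^{L-1}+b^L,\qquad u^\ell=\phi(W^\ell u^{\ell-1}+b^\ell)\quad(1\le \ell<L),\qquad u^0=x .$$

The hidden widths $n_1,\dots,n_{L-1}\ge2$ are arbitrary, and $\theta$ collects all weights and biases. We use $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. We write $x=(x_1,x_{-1})$ and split $W^1=[w,\widetilde W]$ accordingly, so that $w$ is the first column.

Let $D=[-1/2,1/2]^{d-1}$, understood as a point of unit mass if $d=1$. Fix a bounded measurable feature map $\Phi:D\to\mathbb R^m$ with $m\ge0$, and set $\gamma_c=c\cdot\Phi$. With $\sigma(y)=1/(1+e^{-y})$, our approximation is

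$$u(x;\Theta)=\sigma\Big(u_{\rm NN}\big(x_1+\gamma_c(x_{-1}),\,x_{-1};\,\theta\big)\Big),\qquad \Theta=(\theta,c). \tag{2.1}$$

All of $\Theta$ is trained. Three choices of $\Phi$ are of interest.

- If $m=0$, then (2.1) is a plain feed-forward network with a logistic output.
- If $\Phi=(1,x_{-1})$, the class of functions is the same, and there are $d$ additional parameters.
- For general $\Phi$, one part of (2.1) represents a front and the other makes the jump. This is the structure used for horizon functions in Shin et al. (2024, Lemma 6.C.1). Here $\Phi$ can be a basis, or the frozen last hidden layer of another network.

## 3 Mathematical formulations

### 3.1 Targets and loss

Let $\Omega=\mathbb R\times D$ and $H=\mathbb I_{[0,\infty)}$. We consider targets

$$u^*(x)=\mathbb E\,H\big(x_1+\gamma(x_{-1})-Z\big), \tag{3.1}$$

where $\gamma$ is bounded and measurable and $Z$ is an integrable real random variable. The function $\gamma$ locates the front, and the law of $Z$ gives its profile.

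**Example 3.1** (Riemann datum). If $\gamma=0$ and $Z=0$, then $u^*(x)=H(x_1)$.

**Example 3.2** (Horizon functions). If $Z=0$, then $u^*(x)=H(x_1+\gamma(x_{-1}))$. When one coordinate of $x_{-1}$ is time, this describes a moving shock.

**Example 3.3** (Viscous shocks). If $Z$ is logistic with scale $h$, the front has a hyperbolic tangent profile, as for the viscous Burgers equation, and $\mathbb E|Z|=2h\log2$.

The loss is

$$\mathcal L(\Theta)=\frac12\int_\Omega\big(u(x;\Theta)-u^*(x)\big)^2\,dx. \tag{3.2}$$

For a horizon function with $|\gamma|\le1/2$, no data are needed outside the unit cube. In that case (3.2) is the least-squares error on the cube plus a penalty that imposes the states $0$ and $1$ on its two sides.

### 3.2 Initialization and gradient flow

Let $s_\pm(\theta)$ be the value of $u_{\rm NN}$ at $\pm(1,0,\dots,0)$ after all biases are set to zero.

**Definition 3.4** (Admissible parameters). The parameter $\Theta$ is *admissible* if $s_-(\theta)<0<s_+(\theta)$. We denote the set of admissible parameters by $\mathcal U$.

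The set $\mathcal U$ is an open cone, and it contains a network that computes $\phi(x_1)-\phi(-x_1)$. Hence it has positive probability under the Glorot and Kaiming schemes. Membership is tested by two forward passes, so one can resample until it holds.

A *gradient flow* is a locally absolutely continuous curve in $\mathcal U$ such that

$$\dot\Theta(t)\in-\partial\mathcal L(\Theta(t))\quad\text{for almost every }t,$$

where $\partial$ is the subdifferential of Clarke (1983). Solutions need not be unique, and our results apply to all of them. We write $\Theta_0=(\theta_0,c_0)=\Theta(0)$, $\mathcal L(t)=\mathcal L(\Theta(t))$ and $\mathcal L_0=\mathcal L(0)$.

**Lemma 3.5.** *The loss is finite exactly on $\mathcal U$, and it is locally Lipschitz there. A gradient flow starts from each point of $\mathcal U$. Every gradient flow extends to $[0,\infty)$ and satisfies*

$$\dot{\mathcal L}=-|\dot\Theta|^2\quad\text{almost everywhere}. \tag{3.3}$$

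*Proof.* See Appendix A. □

In particular, the network cannot die during training, because a constant function has infinite loss.

## 4 Weight size, accuracy and time

Two elementary estimates explain the exponent $L/(L+2)$.

**Lemma 4.1** (Accuracy requires large weights). *If $Z=0$, then*

$$\mathcal L(\Theta)\,|\theta|^L\ge L^{L/2}/6\qquad\text{for all }\Theta\in\mathcal U.$$

*Proof.* The function $u$ is Lipschitz in $x_1$ with constant $\Lambda=\frac14\prod_\ell|W^\ell|\le\frac14(|\theta|^2/L)^{L/2}$. Fix $x_{-1}$, and let $v\in[0,1]$ be the value of $u$ at the jump. Then

$$\int_{\mathbb R}(u-u^*)^2\,dx_1\ge\frac{v^3+(1-v)^3}{3\Lambda}\ge\frac1{12\Lambda}.$$

Integrating over $D$ gives $\mathcal L\ge1/(24\Lambda)$. □

**Lemma 4.2** (Large weights require time). *Let $\alpha>0$. If a gradient flow satisfies $\mathcal L(t)\le Mt^{-\alpha/(\alpha+2)}$ on $(0,T]$, then*

$$|\Theta(t)-\Theta_0|\le C_\alpha\sqrt M\,t^{1/(\alpha+2)}\qquad\text{on }(0,T].$$

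*Proof.* By (3.3) and the Cauchy–Schwarz inequality, $|\Theta(2\tau)-\Theta(\tau)|\le\sqrt{\tau\mathcal L(\tau)}\le\sqrt M\,\tau^{1/(\alpha+2)}$. Sum over $\tau=2^{-j}t$, $j\ge1$. □

For a horizon function, an upper bound of order $t^{-L/(L+2)}$ on the loss therefore forces a lower bound of the same order. No trajectory decays faster. The difficulty is to show that no trajectory is slower.

## 5 Global convergence and exact rates

### 5.1 Error estimate

For $c^*\in\mathbb R^m$, define the approximation error of the front by

$$\Delta(c^*)=\|\gamma-\gamma_{c^*}\|_{L^1(D)}+\mathbb E|Z|.$$

**Theorem 5.1** (Error estimate along gradient flow). *For every target (3.1), every gradient flow with $\Theta_0\in\mathcal U$, every $c^*\in\mathbb R^m$ and every $t>0$,*

$$\mathcal L(t)\le\Delta(c^*)+\mathcal L_0^{\frac2{L+2}}\left(\frac{112\,\big(|\theta_0|^2+|c^*-c_0|^2\big)}{t}\right)^{\frac L{L+2}}. \tag{5.1}$$

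*Proof.* See Appendix C. □

The estimate has the form familiar from convex optimization, although the loss is neither convex nor smooth. The widths, the dimension and the number of features enter only through the quantities displayed. Applied to a constant trajectory, it shows that every critical point has loss at most $\inf_{c^*}\Delta(c^*)$.

### 5.2 Exact asymptotics

**Theorem 5.2** (Exact effect of depth). *Suppose that $Z=0$ and $\gamma=\gamma_{c^*}$ for some $c^*$. This includes Example 3.1 for a plain network. For every gradient flow with $\Theta_0\in\mathcal U$, the limit*

$$C_*=\lim_{t\to\infty}t^{L/(L+2)}\,\mathcal L(t)$$

*exists and satisfies $\big(36(L+2)^L\big)^{-1/(L+2)}\le C_*<\infty$. Moreover, for $1\le\ell\le L$,*

$$|W^\ell(t)|^2\sim(L+2)\,C_*\,t^{2/(L+2)},\qquad |b^\ell(t)|+|\widetilde W(t)|=o\big(t^{1/(L+2)}\big).$$

*Proof.* See Appendix C. □

The time needed to reach loss $\epsilon$ is thus asymptotic to $(C_*/\epsilon)^{1+2/L}$, where $C_*$ may depend on the trajectory. Every admissible network of depth $L+1$ eventually outperforms every network of depth $L$, however wide the latter is. The trained weights have norm of order $\epsilon^{-1/L}$, which is optimal by Lemma 4.1. With $\Phi=(1,x_{-1})$, the theorem covers all affine $\gamma$, that is, planar fronts of unknown position and slope.

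### 5.3 From approximation rates to training rates

**Corollary 5.3** (Horizon functions). *Let $d\ge2$, $Z=0$ and $\|\gamma\|_{C^\beta(D)}\le B$ with $\beta>0$. Let $\Phi$ be an $L^2(D)$-orthonormal basis of the polynomials of degree less than $k$ in each variable, so that $m=k^{d-1}$. Every gradient flow starting at $(\theta_0,0)\in\mathcal U$ satisfies*

$$\mathcal L(t)\le C\big(m^{-\beta/(d-1)}+t^{-L/(L+2)}\big),\qquad t>0.$$

*It also satisfies $\mathcal L(t)\ge C^{-1}t^{-L/(L+2)}$ whenever $t\ge1$ and $t^{-L/(L+2)}\ge m^{-\beta/(d-1)}$. The constant $C$ depends only on $d,\beta,B,L$ and $\theta_0$.*

*Proof.* Let $\gamma_{c^*}$ be the orthogonal projection of $\gamma$. Then $|c^*|\le B$, and Jackson's theorem gives $\Delta(c^*)\le\|\gamma-\gamma_{c^*}\|_{L^2}\le C_{d,\beta}Bk^{-\beta}$. The initial loss exceeds its value for $\gamma=0$ by at most $B$. The upper bound now follows from (5.1). In the stated range of times, Lemma 4.2 gives $|\theta(t)|\le Ct^{1/(L+2)}$, and Lemma 4.1 gives the lower bound. □

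Training therefore reaches squared error $\epsilon$ with $O(\epsilon^{-(d-1)/\beta})$ parameters in time $O(\epsilon^{-1-2/L})$. This number of parameters matches the optimal approximation rate of Petersen and Voigtlaender (2018).

For other features, a good approximation of $\gamma$ may need large coefficients. The next theorem shows that training then reproduces the available trade-off between accuracy and weight size.

**Theorem 5.4** (Approximation with small weights implies fast training). *Let $\Theta_0\in\mathcal U$, $0<\alpha<L$ and $R_*\ge1$. Suppose that for each $R\in[1,R_*]$ there is $c^*$ with $|c^*-c_0|\le R$ and $\Delta(c^*)\le MR^{-\alpha}$. Then every gradient flow from $\Theta_0$ satisfies*

$$\mathcal L(t)\le Ct^{-\alpha/(\alpha+2)},\qquad|\Theta(t)-\Theta_0|\le Ct^{1/(\alpha+2)},\qquad 0<t\le R_*^{\alpha+2},$$

*where $C$ depends only on $L,\alpha,M,|\theta_0|$ and $\mathcal L_0$.*

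*Proof.* See Appendix C. □

At time $R^{\alpha+2}$, the trained network has loss $O(R^{-\alpha})$ and has moved a distance $O(R)$. These are the orders assumed of the approximation.

### 5.4 Plain networks and arbitrary planar fronts

For planar fronts, global convergence does not depend on the input shift.

**Theorem 5.5.** *Let $m=0$ and $u^*(x)=H(\nu\cdot(x,1))$, where $\nu\in\mathbb R^{d+1}$ and $\nu_1=1$. Every gradient flow with $\Theta_0\in\mathcal U$ satisfies*

$$\mathcal L(t)=O\big(t^{-\alpha/(\alpha+2)}\big),\qquad\alpha=2\sqrt{L-1}/|\nu|.$$

*Proof.* See Appendix C. □

This exponent also tends to one with the depth. We do not know whether $\alpha$ can always be replaced by $L$.

## 6 Bounded domains and several jumps

In this section, $\Omega$ is a bounded convex polytope and the network has a linear output:

$$\mathcal L(\theta)=\frac12\int_\Omega\big(u_{\rm NN}(x;\theta)-u^*(x)\big)^2dx. \tag{6.1}$$

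We assume that $u^*$ is affine on each cell of a finite partition of $\Omega$ into convex polytopes, and that it jumps across a $(d-1)$-dimensional interface between two cells. An example is $\mathbb I_{[-1,1]}$ on $[-3,3]$, the target in the experiments of Shin et al. (2024).

Dead networks now form an open set from which the loss cannot converge to zero, so a global theorem is impossible. The optimal exponent is nevertheless the same.

**Theorem 6.1** (Piecewise affine targets). *Let $L\ge3$, or let $L=2$ and $d=1$.*

1. *For any widths, no gradient flow of (6.1) satisfies $\mathcal L(t)=o(t^{-L/(L+2)})$.*
2. *If the widths exceed a number that depends only on $u^*$, there is a nonempty open set of initial parameters from which every gradient flow satisfies, for some $C$,*
$$C^{-1}t^{-L/(L+2)}\le\mathcal L(t)\le Ct^{-L/(L+2)},\qquad t\ge1.$$

*Proof.* See Appendix D. □

## Appendix A Proof of Lemma 3.5

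**Finiteness.** Write $u=\sigma(f)$ in (2.1). The ReLU is Lipschitz and positively homogeneous, and both $x_{-1}$ and $\Phi$ are bounded. Hence, locally uniformly in $\Theta$,

$$f(x;\Theta)=|x_1|\,s_\pm(\theta)+O(1)\qquad\text{for }\pm x_1\ge0,$$

and $f(x;\cdot)$ has Lipschitz constant $O(1+|x_1|)$. Also, $u^*-H(x_1)$ is bounded and integrable on $\Omega$.

If $s_+\le0$ or $s_-\ge0$, then $|u-H(x_1)|$ is bounded away from zero on one half of $\Omega$, so the loss is infinite. Near a point of $\mathcal U$, both $|u-H(x_1)|$ and $\sigma'(f)$ are $O(e^{-a|x_1|})$ for some $a>0$. There the loss is finite, and its integrand $F(x,\cdot)$ has a Lipschitz constant that is integrable in $x$.

**Chain rule.** We say that a locally Lipschitz function $G$ obeys the chain rule if, for every absolutely continuous curve $z$ and almost every $t$,

$$(G\circ z)'(t)=\langle g,\dot z(t)\rangle\qquad\text{for all }g\in\partial G(z(t)). \tag{A.1}$$

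Every locally Lipschitz semialgebraic function obeys it (Davis et al., 2020, Theorem 5.8). So does $F(x,\cdot)$, which is a smooth scalar function of such a function. The property passes to integrals (Bolte et al., 2023), and we include the short argument.

Recall Clarke's directional derivative

$$G^\circ(z;v)=\limsup_{z'\to z,\ h\downarrow0}\frac{G(z'+hv)-G(z')}{h}=\max_{g\in\partial G(z)}\langle g,v\rangle.$$

Condition (A.1) is equivalent to $G^\circ(z;\dot z)+G^\circ(z;-\dot z)\le0$ almost everywhere. The function $F^\circ$ is jointly measurable, since the upper limit may be taken over rational $z'$ and $h$. By Fubini's theorem, for almost every $t$ the inequality holds for $F(x,\cdot)$ at almost every $x$. Fatou's lemma and the integrable Lipschitz bound give $\mathcal L^\circ\le\int_\Omega F^\circ\,dx$. Thus $\mathcal L$ obeys the chain rule on $\mathcal U$. Taking $g=-\dot\Theta$ proves (3.3).

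**Existence.** The map $-\partial\mathcal L$ is upper semicontinuous with nonempty compact convex values, so local solutions exist (Aubin and Cellina, 1984, Chapter 2). By (3.3), $\int|\dot\Theta|^2dt\le\mathcal L_0$. A solution therefore has a limit at any finite endpoint of its interval of existence. By Fatou's lemma this limit has finite loss. It lies in $\mathcal U$, and the solution continues. □

## Appendix B Dilation identity and a Lyapunov function

Fix a gradient flow and a vector $c^*$, and write $\Delta=\Delta(c^*)$. Set

$$r=|\theta|,\qquad N=L|c-c^*|^2+L|\widetilde W|^2+\sum_{\ell=1}^L(L-\ell+1)|b^\ell|^2 .$$

Their initial values satisfy $r_0>0$ and

$$N_0\le L\big(r_0^2+|c_0-c^*|^2\big). \tag{B.1}$$

**Lemma B.1** (Forced growth). *For $1\le\ell<L$, the quantity*

$$|W^{\ell+1}|^2-|W^\ell|^2-|b^\ell|^2 \tag{B.2}$$

*is constant in time. Moreover, almost everywhere,*

$$\Big|\frac d{dt}(r^2-N)-2L\,\mathcal L\Big|\le2L\Delta. \tag{B.3}$$

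*Proof.* Use $y=x_1+\gamma_{c^*}(x_{-1})$ as the first coordinate on $\Omega$. This change preserves Lebesgue measure. The target becomes $\mathbb E\,H(y-Y)$, where $Y=\gamma_{c^*}-\gamma+Z$, and the first layer computes

$$w\,(y+\gamma_{c-c^*})+\widetilde Wx_{-1}+b^1 .$$

For $\mu>0$, let $T_\mu$ replace $w$ by $\mu w$ and $c-c^*$ by $(c-c^*)/\mu$. Its effect on $u$ is to replace $y$ by $\mu y$. A change of variables gives

$$\mu\,\mathcal L(T_\mu\Theta)=\frac12\int_\Omega\big(u(y,x_{-1};\Theta)-\mathbb E\,H(y-\mu Y)\big)^2\,dy\,dx_{-1}.$$

For $u,a,b\in[0,1]$ we have $\frac12|(u-a)^2-(u-b)^2|\le|a-b|$. Also $\int_{\mathbb R}|H(y-\mu Y)-H(y-Y)|\,dy=|\mu-1||Y|$. Therefore

$$|\mu\,\mathcal L(T_\mu\Theta)-\mathcal L(\Theta)|\le|\mu-1|\,\Delta .$$

At a point where $\mathcal L$ is differentiable, letting $\mu\to1$ shows that $g=\nabla\mathcal L$ satisfies

$$\big|\mathcal L+\langle g_w,w\rangle-\langle g_c,c-c^*\rangle\big|\le\Delta .$$

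This inequality is preserved under limits and convex combinations, so it holds for every $g\in\partial\mathcal L(\Theta)$ at every $\Theta\in\mathcal U$. With $g=-\dot\Theta$, we obtain

$$\Big|\frac12\frac d{dt}\big(|w|^2-|c-c^*|^2\big)-\mathcal L\Big|\le\Delta. \tag{B.4}$$

The loss is invariant under $(W^\ell,b^\ell,W^{\ell+1})\mapsto(\mu W^\ell,\mu b^\ell,W^{\ell+1}/\mu)$. The same argument then shows that (B.2) is constant. Consequently,

$$|W^\ell|^2=|w|^2+|\widetilde W|^2+\sum_{j<\ell}|b^j|^2+\text{const}.$$

Summing over $\ell$ gives $r^2-N=L(|w|^2-|c-c^*|^2)+\text{const}$, and (B.3) follows from (B.4). □

We have no direct upper bound for $N$, so the norm $r$ could run ahead of its forced growth. The term $r/\psi$ below accounts for the loss already dissipated in such an excursion.

**Lemma B.2** (Lyapunov function). *Let $\alpha,A>0$, and let $\mathcal E$ be $\mathcal L$ minus a constant. On the initial time interval where $\mathcal E>0$, define*

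$$\psi(t)=\Big(A+2\alpha\int_0^t\mathcal E\,d\tau\Big)^{1/2},\qquad V=\log(\mathcal E\psi^\alpha)+2\alpha\,\frac r\psi .$$

*Then $\psi^2\ge2\alpha t\,\mathcal E$ and, almost everywhere,*

$$\dot V\le-\frac{(\dot r-\dot\psi)^2}{\mathcal E}+\frac{2\alpha\dot\psi}{\psi}\Big(1-\frac r\psi\Big). \tag{B.5}$$

*Proof.* The first claim holds because $\mathcal E$ is nonincreasing. We have $\dot\psi=\alpha\mathcal E/\psi$ and $\dot{\mathcal E}=-|\dot\Theta|^2\le-\dot r^2$. Hence

$$\dot V\le-\frac{\dot r^2}{\mathcal E}+\frac{2\alpha\dot r}{\psi}+\frac{\alpha\dot\psi}\psi-\frac{2\alpha r\dot\psi}{\psi^2}.$$

Since $\alpha/\psi=\dot\psi/\mathcal E$, the first two terms sum to $-(\dot r-\dot\psi)^2/\mathcal E+\alpha\dot\psi/\psi$. □

## Appendix C Proofs of the theorems in Section 5

**Proof of Theorem 5.1.** The loss is nonincreasing, so it suffices to consider the initial interval on which $\mathcal E=\mathcal L-\Delta$ is positive. Apply Lemma B.2 with $\alpha=L$ and $A=r_0^2+N_0$. By (B.3),

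$$r^2\ge r^2-N\ge r_0^2-N_0+2L\int_0^t\mathcal E\,d\tau=\psi^2-2N_0. \tag{C.1}$$

It follows that $1-r/\psi\le2N_0/\psi^2$. Indeed, this is trivial if $r\ge\psi$, and otherwise $1-r/\psi\le1-r^2/\psi^2$. By (B.5), the function $\widetilde V=V+2LN_0/\psi^2$ satisfies

$$\frac{d\widetilde V}{dt}\le-\frac{(\dot r-\dot\psi)^2}{\mathcal E}\le0. \tag{C.2}$$

With $z=r_0/\sqrt A$, its initial value is

$$\widetilde V(0)=\log\big(\mathcal E(0)A^{L/2}\big)+2L(z+1-z^2)\le\log\big(\mathcal L_0A^{L/2}\big)+\tfrac52L .$$

Thus

$$\mathcal E\,(2Lt\,\mathcal E)^{L/2}\le\mathcal E\psi^L\le\mathcal L_0\,(e^5A)^{L/2}.$$

By (B.1), $A\le\frac32L(r_0^2+|c_0-c^*|^2)$. Solving for $\mathcal E$ and using $\frac34e^5<112$ gives (5.1). □

**Proof of Theorem 5.2.** We keep the preceding notation. Now $\Delta=0$, and $\mathcal E=\mathcal L>0$ for all $t$. Put $\xi=r/\psi$ and $\kappa=L^{L/2}/6$. Lemma 4.1 gives

$$\widetilde V\ge\log\kappa+L(2\xi-\log\xi)\ge\log\kappa .$$

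Together with (C.2), this shows that $\widetilde V$ has a finite limit, that $\xi$ is bounded, and that

$$\delta_T^2:=\int_T^\infty\frac{(\dot r-\dot\psi)^2}{\mathcal L}\,dt\longrightarrow0\qquad(T\to\infty).$$

We also have $\psi\to\infty$. Otherwise $r$ would be bounded, $\mathcal L$ would be bounded below by Lemma 4.1, and the integral defining $\psi$ would diverge.

For $t\ge T$, the Cauchy–Schwarz inequality gives

$$|(r-\psi)(t)-(r-\psi)(T)|\le\delta_T\Big(\int_T^t\mathcal L\,d\tau\Big)^{1/2}\le\delta_T\,\psi(t).$$

Hence $\xi\to1$. Since $\widetilde V$ converges, $\mathcal L\psi^L$ tends to a finite limit $a$, and $a\ge\kappa$ by Lemma 4.1. Then

$$\frac d{dt}\psi^{L+2}=L(L+2)\,\mathcal L\psi^L\longrightarrow L(L+2)a .$$

So $\psi^{L+2}\sim L(L+2)at$, and the limit $C_*$ exists with

$$C_*=a^{2/(L+2)}\big(L(L+2)\big)^{-L/(L+2)}.$$

The inequality $a\ge\kappa$ gives the stated lower bound. We also obtain $r^2\sim\psi^2\sim L(L+2)\,t\,\mathcal L$.

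Since $\Delta=0$, the second inequality in (C.1) is an equality. Thus $N=r^2-\psi^2+2N_0=o(r^2)$, which proves the claim about $b^\ell$ and $\widetilde W$. Finally, (B.2) shows that the numbers $|W^\ell|^2$ differ from one another by $o(r^2)$. Each is therefore asymptotic to $r^2/L$. □

**Proof of Theorem 5.4.** We may work on the interval where $\mathcal L>0$. Apply Lemma B.2 with the given $\alpha$, with $\mathcal E=\mathcal L$ and with $A=1$. Write $S(t)=\int_0^t\mathcal L\,d\tau$, so that $\psi^2=1+2\alpha S$.

Suppose that $r\le\psi$ at some time $t\le R_*^{\alpha+2}$. Choose $c^*$ for the radius $R=\max\{1,t\}^{1/(\alpha+2)}$. Then $t\Delta(c^*)\le MR^2$. By (B.1) and (B.3),

$$1+2\alpha S\ge r^2\ge2LS-L(r_0^2+R^2)-2LMR^2 .$$

Since $\alpha<L$, this gives $S\le CR^2$ and $\psi\le CR$. Also $\mathcal L\le\min\{\mathcal L_0,S/t\}\le CR^{-\alpha}$. Hence $V(t)\le C$ at every such time.

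On intervals where $r>\psi$, the function $V$ is nonincreasing by (B.5). As $V(0)=\log\mathcal L_0+2\alpha r_0$, we conclude that $V\le C$ at all times up to $R_*^{\alpha+2}$. Thus $\mathcal L\,(2\alpha t\mathcal L)^{\alpha/2}\le C$, which is the first estimate. Lemma 4.2 gives the second. □

**Proof of Theorem 5.5.** Let $\overline W=[W^1,b^1]$. Replacing $\overline W$ by $\overline W+(\mu-1)w\nu^\top$ multiplies the coordinate $y=\nu\cdot(x,1)$ by $\mu$ and fixes $x_{-1}$. It therefore divides the loss by $\mu$. As in Lemma B.1, we obtain $\langle\dot{\overline W},w\nu^\top\rangle=\mathcal L$, and so

$$|\dot{\overline W}|\ge\frac{\mathcal L}{|\nu|\,|\overline W|}.$$

By (B.2), there is a constant $K>0$ such that $\rho^2:=K+\sum_{\ell\ge2}|W^\ell|^2\ge(L-1)|\overline W|^2$ at all times. Hence

$$-\dot{\mathcal L}\ge|\dot{\overline W}|^2+\dot\rho^2\ge\Big(\frac{\alpha\mathcal L}{2\rho}\Big)^2+\dot\rho^2\ge\frac{\alpha\mathcal L|\dot\rho|}{\rho}.$$

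The last bound shows that $\mathcal L\rho^\alpha$ is nonincreasing. The middle bound then gives $-\dot{\mathcal L}\ge C^{-1}\mathcal L^{2+2/\alpha}$, and integration completes the proof. □

## Appendix D Proof of Theorem 6.1

Write $r=|\theta|$. Step 3 adapts the curve selection method of Kurdyka et al. (2000), which Grandjean (2007) used at infinity. We use semialgebraic choice and Puiseux expansions as in Bochnak et al. (1998).

**Step 1: the loss is semialgebraic.** This is known (Jentzen and Riekert, 2022), and we recall the reason. Fix a cell of the target and an activation pattern. The points of the cell with that pattern form a polytope, defined by affine inequalities whose coefficients are polynomials in $\theta$. On this polytope the integrand is a polynomial in $(x,\theta)$.

Partition the parameter space by the signs of all minors of the augmented coefficient matrix. On each part, the polytope has a fixed combinatorial type and its vertices are rational in $\theta$. Integration over a triangulation gives a semialgebraic function.

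The loss is also locally Lipschitz. Hence (A.1), (3.3), global existence and Lemma 4.2 hold as before.

**Step 2: approximation under a norm constraint.** Take a small cylinder across an interface on which the jump is bounded away from zero. On each normal segment, at least one of the two one-sided errors at the interface is half the jump or more. On that side the error has Lipschitz constant $O(1+r^L)$. Therefore, for some $\kappa>0$,

$$\mathcal L(\theta)\ge\kappa(1+r)^{-L}. \tag{D.1}$$

By (D.1) and Lemma 4.2, an upper bound of order $t^{-L/(L+2)}$ implies a lower bound of that order for $t\ge1$. This proves part 1, and it reduces part 2 to the upper bound.

We next construct networks with $r=O(\rho)$ and $\mathcal L=O(\rho^{-L})$ as $\rho\to\infty$. Let $L\ge3$. Write $u^*=\sum_iq_i\mathbb I_{P_i}-K$, where the $q_i$ are affine and positive on $\overline\Omega$, and $P_i=\{x\in\Omega:a_{ij}(x)\le0\text{ for all }j\}$ with nonconstant affine $a_{ij}$. The function

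$$\sum_i\phi\Big(q_i-\rho^L\sum_j\phi(a_{ij})\Big)-K$$

is uniformly bounded and differs from $u^*$ on a set of measure $O(\rho^{-L})$. To realize it, let the first layer compute $\phi(q_i)$ and $\phi(\rho a_{ij})$. Let the second compute $\phi(\rho^{2-L}q_i-\rho\sum_j\phi(\rho a_{ij}))$. The remaining $L-2$ layers form the sum, and each of them multiplies it by $\rho$. The output bias is $-K$, and unused parameters are zero.

For $L=2$ and $d=1$, represent the continuous part of $u^*$ exactly. Replace a jump of height $h$ at $x_i$ by $h\rho\,[\phi(\rho(x-x_i)+\rho^{-1})-\phi(\rho(x-x_i))]$.

In either case, there is $A>0$ such that the set $\{\mathcal Lr^L\le A/2\}$ contains points of arbitrarily small loss.

**Step 3: approximate homogeneity.** For $g\in\partial\mathcal L(\theta)$, put

$$p=\frac{r|g|}{\mathcal L},\qquad\chi=-\frac{\langle g,\theta\rangle}{\mathcal L},$$

so that $|\chi|\le p$. We claim that there are $\delta>0$ and $R_0\ge1$ such that

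$$r\ge R_0,\quad\mathcal Lr^L\le A,\quad p\le L\qquad\Longrightarrow\qquad|\chi-L|\le r^{-\delta}. \tag{D.2}$$

The pairs $(\theta,g)$ with $\mathcal Lr^L\le A$ and $p\le L$ form a semialgebraic set whose slices $\{r=R\}$, $R>0$, are compact. If these slices are empty for large $R$, there is nothing to prove. Otherwise they are nonempty for all large $R$, and we choose semialgebraically a pair $(\theta_R,g_R)$ that maximizes $|\chi-L|$ on each slice.

By (D.1), $R^L\mathcal L(\theta_R)$ stays between two positive constants. Puiseux expansion therefore gives $a>0$, $\delta>0$ and a unit vector $\omega$ such that

$$\theta_R=R\omega+O(R^{1-2\delta}),\qquad\mathcal L(\theta_R)=aR^{-L}\big(1+O(R^{-2\delta})\big).$$

These expansions may be differentiated term by term. Hence

$$R\theta_R'=\theta_R+O(R^{1-2\delta}),\qquad R\frac d{dR}\log\mathcal L(\theta_R)=-L+O(R^{-2\delta}).$$

By (A.1), $\frac d{dR}\mathcal L(\theta_R)=\langle g_R,\theta_R'\rangle$ for almost every $R$. The exceptional set is semialgebraic, so the identity holds for all large $R$. Since $p\le L$, we obtain $\chi=L+O(R^{-2\delta})$ along the chosen curve. This proves (D.2).

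**Step 4: an invariant open set.** By (D.1), choose $\epsilon_0>0$ so that $\mathcal L<\epsilon_0$ implies $r>R_0$. Define

$$G=\log(\mathcal Lr^L)+\delta^{-1}r^{-\delta},\qquad\mathcal O=\{\theta:\ \mathcal L<\epsilon_0,\ G<\log A\}.$$

The set $\mathcal O$ is open, and it is nonempty by Step 2. Along a gradient flow in $\mathcal O$, with $g=-\dot\theta$,

$$\frac{r^2}{\mathcal L}\,\dot G=-p^2+(L-r^{-\delta})\chi\le-p\,\big(p-L+r^{-\delta}\big).$$

By (D.2), either $p>L$ or $p\ge\chi\ge L-r^{-\delta}$. In both cases $\dot G\le0$ and $p\ge1$. Since $\mathcal L$ is also nonincreasing, the flow stays in $\mathcal O$. There

$$-\dot{\mathcal L}=\frac{p^2\mathcal L^2}{r^2}\ge A^{-2/L}\mathcal L^{2+2/L}.$$

Integration gives $\mathcal L(t)\le Ct^{-L/(L+2)}$. □
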